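# Identification and inference for a log-concave counterfactual density without positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the density of a potential outcome when some types of units are never treated. We assume no unmeasured confounding, and that the covariates and the potential outcome have a jointly log-concave density. We show that the curvature of the log covariate density, which is identified everywhere, bounds the curvature of every conditional quantile of the outcome. This yields an exact criterion for identification when the covariate density is bounded below on its support. We also give a sharp bound on the size of the identified set. With two or more covariates, positivity can be dropped entirely for a dense $G_\delta$ set of covariate densities; with one covariate, this is possible only for log-affine densities. We construct confidence sets that are valid in finite samples for every propensity score and shrink to the identified set. For covariates uniform on a polytope, they attain the complete-data rates, $n^{-2/5}$ for the density and $n^{-1/2}$ for the distribution function, however small the treated region.

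## 1 Introduction

Adjustment for confounding works by finding, for each type of unit, some units of that type who received the treatment of interest. Eligibility rules and contraindications often make this impossible. The *positivity* assumption then fails, and part of the counterfactual distribution must be extrapolated.

Ham, Westling and Doss (2024) developed doubly robust inference for a counterfactual density that is assumed to be log-concave. They identify the density through positivity and unconfoundedness, and remark that the shape constraint plays no part in that step. In this paper, we ask whether it could: can log-concavity take the place of positivity?

Log-concavity of the outcome alone cannot, as we show in Section 2. However, the most familiar reason for a marginal density to be log-concave is that the joint density is, and under this stronger assumption the answer changes. The covariates are recorded for every unit, so their density $q$ is identified even where no one is treated. Any bend in the conditional law of the outcome forces a bend in $\log q$. The covariate density therefore limits what can happen in the untreated region.

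We develop this observation in three directions. First, we reduce identification to a linear question about convex functions, and find that in dimension two or more a typical log-concave $q$, in the sense of Baire category, needs no positivity at all. Second, we show that the uncertainty about the counterfactual density is at most the uncertainty that would arise in extrapolating $q$ itself from the treated region. Third, we give estimators and confidence sets that use no propensity score model, and derive their rates.

Existing bounds for regions without overlap use a known range for the outcome (Manski, 1990; Susmann, McClean and Díaz, 2025) or a smoothness constant supplied by the analyst (Imbens and Wager, 2019; Armstrong and Kolesár, 2021; Khan, Saveski and Ugander, 2024; Koo et al., 2026). Our identification results need neither. Miratrix, Wager and Zubizarreta (2018) used marginal log-concavity to narrow bounds on a mean, but they require selection probabilities with bounded ratio, which excludes a failure of positivity. We know of no earlier use of joint log-concavity for extrapolation.

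Our arguments draw on convex geometry. When $\log q$ is affine, the outcome follows a linear model with independent errors. This is the equality case of the Prékopa–Leindler inequality (Dubuc, 1977). Stability versions of that inequality bound the distance from the equality case by a power of the deficit, and the best power is $1/2$ (Ball and Böröczky, 2010; Figalli, van Hintum and Tiba, 2025). Our bounds are linear in the deficit, because we compare two candidate laws with each other directly. Theorem 2 borrows the arguments that show most convex bodies to be indecomposable (Schneider, 2014, Section 3.2) and extremal convex functions to be dense (Johansen, 1974; Bronshtein, 1978). The new step is to bring all log-concave densities with a given marginal within reach of these arguments.

Section 2 sets out the model, and Section 3 contains the identification results. In Section 4 we define the estimator and confidence set and prove consistency. Section 5 gives rates of convergence. All proofs are in the supplementary material.

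## 2 Causal setup

### 2.1 Notation

The data are $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^d$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. We fix a treatment level $a$; contrasts are handled by treating both levels in turn. The potential outcome $Y^a$ has density $p_a$ and distribution function $F_a$. The propensity score is $\pi_a(x)=\mathbb P(A=a\mid X=x)$.

We write $q=e^{-V}$ for the density of $X$ and $\mathcal X$ for the interior of its support. The *treated region* $\mathcal O$ is the support, within $\mathcal X$, of the law of $X$ given $A=a$. For a finite convex combination $x=\sum_i t_ix_i$ of points of $\mathcal X$, we put
$$Dg=\sum_i t_i\,g(x_i)-g(x).$$
Log-concave densities are taken to be upper semicontinuous. Constants $c,C>0$ may change from line to line, and probabilities are outer probabilities where needed.

### 2.2 Causal parameter and assumptions

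**Assumption I.**

- **(I1)** Consistency: $Y=Y^a$ on $\{A=a\}$.
- **(I2)** No unmeasured confounding: $A$ and $Y^a$ are independent given $X$.
- **(I3′)** Some units are treated: $\mathbb P(A=a)>0$.
- **(I4′)** Joint log-concavity: $(X,Y^a)$ has a log-concave density $f$ on $\mathbb R^{d+1}$.

Assumption I is in force throughout. Relative to Ham, Westling and Doss (2024), (I3′) replaces a uniform lower bound on $\pi_a$, and (I4′) strengthens log-concavity of $p_a$. Condition (I4′) holds for nondegenerate Gaussian vectors, and for linear models with log-concave covariates and independent log-concave errors. It is a real restriction: the heteroscedastic design in their simulations violates it.

Some strengthening is necessary. Suppose that $\epsilon=\mathbb P(X\in\mathcal O)<1$ and that $Y^a$ given $X=x$ is standard normal for $x\in\mathcal O$. For $1\le s\le1/\epsilon$, the $N(0,s^2)$ density is at least $\epsilon$ times the standard normal density, and the remainder can be assigned to the units outside $\mathcal O$. All these log-concave marginals fit the data, whatever $q$ is.

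We call a log-concave density on $\mathbb R^{d+1}$ with $x$-marginal $q$ a *lift* of $q$. For a lift $f$ and $x\in\mathcal X$, we denote the conditional density, distribution function and $u$-quantile by $\eta(y|x)$, $\phi(y|x)$ and $Q_u(x)$. Objects derived from a second density $\tilde f$ carry a tilde.

The data determine $q$. They also determine $\eta(\cdot|x)$ for every $x\in\mathcal O$, since it is continuous in $x$ (Lemma 2). Two lifts are *equivalent* if their conditional laws agree on $\mathcal O$. Any lift equivalent to $f$ reproduces the observed law if $Y^a$ is drawn from it, independently of $A$ given $X$. Hence the identified set is the equivalence class $\mathcal I(f)$.

## 3 Identification

### 3.1 Curvature of conditional quantiles

**Lemma 1.** *Let $f$ be a lift of $q$ and let $0<u<1$.*

*(i) For every convex combination $x=\sum_i t_ix_i$ in $\mathcal X$,*
$$-u\,DV\;\le\;\eta(Q_u(x)|x)\,DQ_u\;\le\;(1-u)\,DV. \tag{1}$$

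*(ii) Suppose that $V$ is within $\delta$ of an affine function on $\mathcal X$, and $2\delta<u<1-2\delta$. Then there is an affine $\ell_u$ with $|\phi(\ell_u(x)|x)-u|\le2\delta$ on $\mathcal X$.*

*(iii) If $V$ is affine on $\mathcal X$, then $Y^a=\beta^\top X+\varepsilon$ for some $\beta$, with $\varepsilon$ log-concave and independent of $X$.*

Part (iii) is the known equality case, included for completeness. Inequality (1) leads to the convex, symmetric set
$$\mathcal M=\{m:\mathcal X\to\mathbb R\;:\;V+m\text{ and }V-m\text{ are convex}\}.$$
Equivalently, $m\in\mathcal M$ when $|Dm|\le DV$ for all convex combinations. Every $m\in\mathcal M$ is the conditional median of a lift, namely
$$f_m(x,y)=\tfrac12\,q(x)\,e^{-|y-m(x)|}, \tag{2}$$
because $V+|y-m|=\max\{V-m+y,\;V+m-y\}$ is convex.

### 3.2 Point identification

**Theorem 1.** *If $\inf_{\mathcal X}q>0$, the following are equivalent.*

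*(a) Equivalent lifts of $q$ always have the same counterfactual density.*

*(b) Equivalent lifts of $q$ are always equal.*

*(c) The only $m\in\mathcal M$ that vanishes on $\mathcal O$ is $m=0$.*

*The implications (b) ⇒ (a) ⇒ (c) hold for every $q$.*

Lifts may change in scale and shape as $x$ varies, but the location models (2) alone decide identification. For example, (c) holds if $V$ is piecewise affine and each piece contains treated units with positive probability. It fails if $V$ is strongly convex on a ball outside $\mathcal O$, since $\mathcal M$ then contains a small smooth bump supported there.

We call $q$ *rigid* if two lifts must be equal whenever their conditional laws agree on a set of positive probability. For a rigid $q$, Assumption I identifies $p_a$ whatever the treatment rule. We give the log-concave densities on $\mathbb R^d$ the $L_1$ metric, under which they form a complete space.

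**Theorem 2.** *Every density that is log-affine on its convex support is rigid. If $d=1$, there are no other rigid densities. If $d\ge2$, the rigid densities form a dense $G_\delta$ subset of the log-concave densities on $\mathbb R^d$.*

The dimension matters for the following reason. On the line, the kinks of a piecewise affine function can be varied separately. In the plane, three creases meeting at a point must be varied in proportion, and this constraint spreads through the whole graph.

Typicality in Theorem 2 is topological. Gaussian densities are not rigid, and for them the relevant question is how large the identified set can be.

### 3.3 Partial identification

Let $U\subset\mathcal O$ be open and nonempty. Let $q^\flat$ and $q^\sharp$ be the pointwise infimum and supremum of all log-concave functions that equal $q$ on $U$, and set
$$\Delta=\int_{\mathcal X}\min\{q-q^\flat,\;q^\sharp-q\}.$$

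**Theorem 3.** *(i) Equivalent lifts satisfy $\frac12\|p_a-\tilde p_a\|_1\le\frac12\|f-\tilde f\|_1\le\Delta$.*

*(ii) Suppose that $U$ is convex and dense in $\mathcal O$. If $q/q^\sharp$ is log-concave on $\mathcal X$, there are equivalent lifts with $\|F_a-\tilde F_a\|_\infty\ge\Delta/2$. This is always the case when $d=1$ or $q$ is Gaussian. If $q/q^\sharp$ is concave on $\mathcal X$, there are equivalent lifts with $\|F_a-\tilde F_a\|_\infty=\Delta$.*

The bound depends only on $q$ and $U$, so it is available before any outcome is seen. It never exceeds $\mathbb P(X\notin U)$, the bound available without a shape constraint, and it can be much smaller. Suppose that $X$ is standard Gaussian and that the untreated region is the slab $|x_1|<1/2$, which holds 38% of the population. Interpolating $\log q$ across the slab gives
$$\Delta\le\mathbb P(|X_1|<1/2)-(2\pi)^{-1/2}e^{-1/8}<0.031.$$

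## 4 Estimation and consistency

Our estimator fits the covariate density to all units and the conditional law to the treated units. It is a minimum distance estimator in the manner of Devroye and Lugosi (2001), with unions of intervals as test sets, as in Chan et al. (2014).

Let $\mathcal S_k$ be the class of sets $\{(x,y):x\in R,\ y-\beta^\top x\in J\}$, where $R$ is a simplex, $\beta\in\mathbb R^d$, and $J$ is a union of at most $k$ intervals. Write $S_x=\{y:(x,y)\in S\}$. For a log-concave density $\tilde f$ on $\mathbb R^{d+1}$, set $\tilde\eta(\cdot|x)=0$ outside the interior of the support of $\tilde q$. The procedure has three steps.

**(S1)** Let $T_n(\tilde f)$ be the larger of
$$\sqrt n\,\sup_R\Big|\frac1n\sum_{i=1}^nI(X_i\in R)-\int_R\tilde q\Big|$$
and
$$\sup_{k\ge1}\,\sup_{S\in\mathcal S_k}\frac1{\sqrt{nk}}\Big|\sum_{i:A_i=a}\Big\{I(Y_i\in S_{X_i})-\int_{S_{X_i}}\tilde\eta(y|X_i)\,dy\Big\}\Big|.$$

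**(S2)** Let $\mathcal C_n(t)$ be the set of log-concave densities $\tilde f$ with $T_n(\tilde f)\le t$.

**(S3)** Choose a log-concave density $\hat f_n$ with $T_n(\hat f_n)\le\inf T_n+1$, and let $\hat p_{a,n}$ be its $y$-marginal.

Neither $q$ nor $\mathcal O$ needs to be known. We study only the statistical properties of this procedure, and do not claim an efficient algorithm for it.

**Theorem 4.** *(i) For each $\alpha\in(0,1)$ there is a constant $t_\alpha$, depending only on $d$ and $\alpha$, such that for every $n$ and every law satisfying Assumption I,*
$$\mathbb P\{\mathcal I(f)\subset\mathcal C_n(t_\alpha)\}\ge1-\alpha.$$

*(ii) For every $t$, almost surely,*
$$\sup_{\tilde f\in\mathcal C_n(t)}\ \inf_{g\in\mathcal I(f)}\|\tilde f-g\|_1\to0,$$
*where an empty supremum is zero.*

By part (i), $\hat f_n\in\mathcal C_n(t_\alpha+1)$ with probability at least $1-\alpha$. Thus $\|\hat p_{a,n}-p_a\|_1\to_p0$ whenever $p_a$ is identified. In particular, the confidence set shrinks to a point at every rigid $q$, although its coverage does not rely on rigidity.

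## 5 Rates of convergence

### 5.1 Nearly log-affine covariate densities

**Theorem 5.** *Fix a bounded open convex polytope $\mathcal X$, a density $q_0=e^{-V_0}$ on $\mathcal X$ with $V_0$ affine, a propensity score with $\int\pi_aq_0>0$, and $t,\gamma>0$. There are $C$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $q$ is supported on $\overline{\mathcal X}$, and that $|V-V_0|\le\delta$ on $\mathcal X$. Then, with probability at least $1-\gamma$, every $\tilde f\in\mathcal C_n(t)$ satisfies*
$$\|\tilde F_a-F_a\|_\infty\le C\,(n^{-1/2}+\delta), \tag{3}$$
*and, if $\delta=0$,*
$$\|\tilde p_a-p_a\|_1\le\|\tilde f-f\|_1\le C\,n^{-2/5}. \tag{4}$$

The constants do not depend on the lift $f$. The dimension and the treated region affect the constants but not the exponents. When $\delta=0$ the truth is a linear model, but the procedure is not told this, and its coverage holds over all jointly log-concave laws.

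None of the three terms can be improved. Taking $Y^a$ independent of $X$ gives the univariate problem, where $n^{-1/2}$ and $n^{-2/5}$ are the minimax rates even with complete data (for the latter, see Diakonikolas, Kane and Stewart, 2016). If $\mathcal O\ne\mathcal X$ and $\delta\le1$, take $V=V_0+c\delta|x|^2+\text{const}$. Then $\mathcal M$ contains a bump $m\ge0$ of height of order $\delta$ on a fixed ball outside $\mathcal O$. The equivalent lifts $f_{\pm m}$ have values of $F_a(0)$ that differ by $\mathbb E\{1-e^{-m(X)}\}$, which is of order $\delta$. We have not determined the optimal $L_1$ rate when $\delta>0$.

### 5.2 Means under an arbitrary design

For means, the set $\mathcal M$ governs the risk under every pattern of overlap. Here we take $q$ as known and condition on the covariates $x_1,\dots,x_N\in\mathcal X$ of the treated units, where $N\ge1$. Let $\mu(x)=\mathbb E(Y^a\mid X=x)$ and $\theta=\int\mu\,d\nu$, for a probability measure $\nu$ on $\mathcal X$. Taking $\nu$ to be the law of $X$ gives $\mathbb EY^a$. A point mass gives one side of a regression discontinuity effect. Define
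$$\omega=\sup\Big\{\int m\,d\nu\;:\;m\in\mathcal M,\ |m|\le1,\ \sum_{i=1}^Nm(x_i)^2\le1\Big\}.$$

**Theorem 6.** *If $\sup q\le e^\kappa\inf_{\mathcal X}q$, then*
$$\frac\omega8\;\le\;\inf_{\hat\theta}\,\sup_f\,\mathbb E|\hat\theta-\theta|\;\le\;C\,\omega\log(eN),$$
*where the supremum is over lifts with $\mathbb E(Y^a)^2\le1$, and $C$ depends only on $d$ and $\kappa$. A linear estimator achieves the upper bound. Each bound gives the correct order for some designs.*

The passage from a modulus to a linear estimator is due to Donoho (1994). What is new is that $q$ supplies the function class. For a standard Gaussian density truncated to a convex body, $\mathcal M$ consists of the functions with 1-Lipschitz gradient. This is the type of class used by Imbens and Wager (2019), whose radius is chosen by the analyst.

---

# Supplementary material

## A Tools for log-concave densities

We use four standard facts.

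**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, $q(x)\phi(y|x)$ and $q(x)\{1-\phi(y|x)\}$ are log-concave in $(x,y)$.

**(F2)** If log-concave densities converge weakly to a density, the limit is log-concave. They then converge in $L_1$, in all moments, and uniformly on compact sets avoiding the boundary of the limit's support (Cule and Samworth, 2010; Schuhmacher, Hüsler and Dümbgen, 2011).

**(F3)** Log-concave densities with bounded means, and with covariance eigenvalues bounded away from $0$ and $\infty$, have a common envelope $Ce^{-c|z|}$ (Kim and Samworth, 2016). By (F2), such a family is relatively compact in $L_1$.

**(F4)** If $\rho$ is a log-concave density on $\mathbb R$ with quantiles $Q_u$, then $u\mapsto\rho(Q_u)$ is concave on $(0,1)$ (Bobkov, 1996).

To *standardize* a law of $(X,Y)$ is to write $Y=b+\beta^\top X+sW$ with $s>0$, where $W$ has mean zero and variance one and is uncorrelated with $X$.

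**Lemma 2.** *If log-concave densities $f_n$ converge in $L_1$ to a lift $f$, and $x_n\to x\in\mathcal X$, then $\eta_n(\cdot|x_n)\to\eta(\cdot|x)$ in $L_1$.*

*Proof.* The vertical line through $x$ meets the interior of the support of $f$, so it meets the boundary at most twice. By (F2), $f_n(x_n,y)\to f(x,y)$ for almost every $y$, and $q_n(x_n)\to q(x)>0$. Apply Scheffé's lemma. ∎

**Lemma 3.** *Suppose that $\sup q\le e^\kappa\inf_{\mathcal X}q$, and let $f$ be a lift with $\mathbb E(Y^a)^2\le1$. With $\bar u=\min(u,1-u)$,*
$$|Q_u|\le C\log(1/\bar u)\quad\text{on }\mathcal X,\qquad c\,\bar u\,Q_u\in\mathcal M,$$
*where $c$ and $C$ depend only on $d$ and $\kappa$.*

*Proof.* After an affine change of $x$, we may assume that $X$ has mean zero and identity covariance. Then $\sup q\ge c$, so $q\ge c$ on $\mathcal X$. Standardize, so that $b^2+|\beta|^2+s^2\le1$. By (F3), the density of $(X,W)$ is at most $Ce^{-c(|x|+|w|)}$. Hence $|x|\le C$ on $\mathcal X$, and the conditional density of $W$ is at most $Ce^{-c|w|}$. This proves the first claim.

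By unimodality, $\eta(Q_{1/2}|x)\ge1/\{4(Q_{3/4}-Q_{1/4})\}\ge c$. So $\eta(Q_u|x)\ge c\bar u$ by (F4), and (1), proved next, gives $c\bar u|DQ_u|\le DV$. ∎

## B Proofs of the main results

### B.1 Proof of Lemma 1

(i) Let $\bar y=\sum_it_iQ_u(x_i)=Q_u(x)+DQ_u$. By (F1),
$$\phi(\bar y|x)\ge ue^{-DV},\qquad1-\phi(\bar y|x)\ge(1-u)e^{-DV}. \tag{5}$$
The concave functions $\log\phi(\cdot|x)$ and $\log\{1-\phi(\cdot|x)\}$ lie below their tangents at $Q_u(x)$. With $\eta=\eta(Q_u(x)|x)$, this gives $-DV\le\eta\,DQ_u/u$ and $-DV\le-\eta\,DQ_u/(1-u)$, which is (1).

(ii) Here $DV\le2\delta$. The first inequality in (5), at level $u+2\delta$, gives $\sum_it_iQ_{u+2\delta}(x_i)\ge Q_u(x)$. The second, at level $u-2\delta$, gives $\sum_it_iQ_{u-2\delta}(x_i)\le Q_u(x)$. So the concave envelope of $Q_{u-2\delta}$ lies below the convex envelope of $Q_{u+2\delta}$. An affine function $\ell_u$ separates them, and $Q_{u-2\delta}\le\ell_u\le Q_{u+2\delta}$.

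(iii) By (1), each $Q_u$ is affine. So is $s_u(x)=\partial_uQ_u(x)=1/\eta(Q_u(x)|x)$. Since $f(x,Q_u(x))=q(x)/s_u(x)$ is log-concave in $x$, the function $\log s_u$ is convex. A positive affine function with convex logarithm is constant. Therefore $Q_u-Q_{1/2}$ does not depend on $x$. ∎

### B.2 Proof of Theorem 1

Clearly (b) implies (a).

Suppose that (c) fails for some $m$. Then $f_m$ and $f_0$ in (2) are equivalent. The second moments of their $y$-marginals are $2+\mathbb Em(X)^2$ and $2$. These differ because $m$ is continuous and not identically zero, so (a) fails.

Finally, assume (c) and $\inf_{\mathcal X}q>0$, and let $f,\tilde f$ be equivalent. Apply Lemma 3 after rescaling $y$. For each $u$, some positive multiple of $Q_u-\tilde Q_u$ lies in $\mathcal M$. It vanishes on $\mathcal O$, and hence everywhere. Thus $f=\tilde f$. ∎

### B.3 Proof of Theorem 2

If $V$ is affine, so is $Q_u-\tilde Q_u$ for any two lifts. An affine function vanishing on a set of positive measure is zero, so $q$ is rigid.

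If $d=1$ and $V$ is not affine, choose $z\in\mathcal X$ such that $V$ is not affine to the right of $z$. Let $\ell$ be a tangent to $V$ at $z$. Then $m=(V-\ell)I(x>z)$ is a nonzero member of $\mathcal M$, and the lifts $f_m$ and $f_0$ show that $q$ is not rigid.

Now let $d\ge2$. Let $\mathcal B_j$ be the set of $q$ having two lifts at $L_1$ distance at least $1/j$ whose conditional laws agree on a set of probability at least $1/j$. The non-rigid densities form $\bigcup_j\mathcal B_j$. By Baire's theorem, it suffices to show that each $\mathcal B_j$ is closed and has empty interior.

*Step 1: $\mathcal B_j$ is closed.* Let $q_n\in\mathcal B_j$ converge to $q$, with lifts $f_n,\tilde f_n$ and agreement sets $E_n$. Apply to both lifts the change of variables that standardizes $f_n$. By (F2) and (F3), the $f_n$ have a common envelope and are relatively compact.

Fix a unit vector in $\mathbb R^{d+1}$, and let $g_n,\tilde g_n$ be the marginals of $f_n,\tilde f_n$ in that direction. Uniformly in $n$ and the direction, $g_n$ is bounded and has bounded second moment. Also $\int\min(g_n,\tilde g_n)\ge1/j$. Let $\tilde g_n$ have mean $b$ and standard deviation $s$.

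Since $\tilde g_n\le C/s$, we have $1/j\le CM/s+C/M^2$ for all $M>0$, so $s$ is bounded above. By Chebyshev's inequality for $\tilde g_n$, the interval $b\pm s\sqrt{2j}$ has $g_n$-mass at least $1/(2j)$. So $s$ is bounded below and $b$ is bounded. By (F3), the $\tilde f_n$ are also relatively compact.

Along a subsequence, the two sequences converge to lifts $f,\tilde f$ of $q$ with $\|f-\tilde f\|_1\ge1/j$. Put $h(x)=\int|f-\tilde f|\,dy$. Then $\int_{E_n}h\to0$ and $\liminf\int_{E_n}q\ge1/j$. It follows that $\{h\le\epsilon q\}$ has probability at least $1/j$ for every $\epsilon>0$. So does $\{h=0\}$, and $q\in\mathcal B_j$.

*Step 2: polyhedral approximation.* Convolving with a narrow Gaussian and multiplying by a wide one shows that densities with $V$ finite, smooth and strictly convex on $\mathbb R^d$ are dense. Such a $V$ is a locally uniform limit of maxima of finitely many affine functions, $V^*=\max_i\ell_i$. By a small perturbation, we can arrange that any $d+1$ of the gradients $v_i=\nabla\ell_i$ are affinely independent, and that no $d+2$ of the $\ell_i$ agree at a point.

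By convexity, the approximants eventually have a common lower bound $c|x|-C$. So the densities $q^*\propto e^{-V^*}$ converge to $q$ in $L_1$. Call the full-dimensional sets $\{V^*=\ell_i\}$ cells. By strict convexity of $V$, their intersections with any fixed ball have diameters tending uniformly to zero. Hence every cell eventually has $q^*$-probability less than $1/j$.

*Step 3: such a $q^*$ is not in $\mathcal B_j$.* Let $m$ be affine on each closed cell, with gradients $w_i$. The subdifferentials of $V^*$ form a triangulation of the polytope $\operatorname{conv}\{v_i\}$, whose vertices correspond to the cells. This is the regular triangulation defined by the $\ell_i$ (De Loera, Rambau and Santos, 2010).

If $v_iv_k$ is an edge, the two cells share a wall of dimension $d-1$ with normal $v_i-v_k$. The two pieces of $m$ agree on this wall, so $w_i-w_k=c_{ik}(v_i-v_k)$ for a scalar $c_{ik}$. Summing around a triangle and using affine independence shows that its three scalars are equal. So the scalar is constant on each $d$-simplex.

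Any two $d$-simplices are joined by a chain in which neighbours share a facet, and a facet contains an edge because $d\ge2$. All the scalars therefore have a common value $\lambda$, and $m=\lambda V^*+\ell$ with $\ell$ affine.

By (1), this applies to $m=Q_u-\tilde Q_u$ for any two lifts of $q^*$. If $\lambda\ne0$, the zero set of $m$ lies in a single cell up to a null set, so it has probability less than $1/j$. If the conditional laws agree on a set of probability at least $1/j$, we must thus have $\lambda=0$, and then $\ell=0$. This holds for all $u$, so the lifts are equal. ∎

### B.4 Proof of Theorem 3

(i) Put $\tau(x)=\frac12\int|f-\tilde f|\,dy$. The function $\min(f,\tilde f)$ is log-concave. Its marginal $q-\tau$ is thus log-concave and equals $q$ on $U$. Hence $\tau\le q-q^\flat$.

Next, let $\bar f$ be the least upper semicontinuous log-concave majorant of $\max(f,\tilde f)$. Fix $x\in U$, and recall that $f=\tilde f$ on $U\times\mathbb R$.

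Suppose $y$ is interior to the support of $\eta(\cdot|x)$. An affine function supporting $\log f$ at $(x,y)$ supports $\log\tilde f$ locally, and hence globally. So $\bar f(x,y)=f(x,y)$.

Suppose instead that $y$ is a finite endpoint of that support. In the same way, a half-space supporting the support of $f$ at $(x,y)$ also contains the support of $\tilde f$. Its boundary is not vertical, because $x\in\mathcal X$. So $\bar f(x,\cdot)$ vanishes beyond $y$.

The marginal of $\bar f$ therefore equals $q$ on $U$. It is log-concave and at least $q+\tau$, so $\tau\le q^\sharp-q$. Integrating the two bounds on $\tau$ proves (i).

(ii) Every convex extension of $V|_U$ lies above all tangent planes of $V$ at points of $U$. Their supremum is such an extension, so it equals $-\log q^\sharp$. Put $b=\log(q^\sharp/q)\ge0$. Then $V-b$ is convex, and $b$ vanishes on $\mathcal O$ by continuity. Since $U$ is convex, $q^\flat=0$ off $U$, and
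$$\Delta=\mathbb E\min\{1,e^{b(X)}-1\}.$$

If $b$ is convex, then $b\in\mathcal M$. The equivalent lifts $f_{\pm b}$ have values of $F_a(0)$ differing by $\mathbb E\{1-e^{-b(X)}\}\ge\Delta/2$. For $d=1$, $b$ is zero on $U$ and equals $V$ minus a tangent on each side, so it is convex. For Gaussian $q$, it is half the squared Mahalanobis distance to $U$, which is also convex.

If $r=e^{-b}$ is concave, then
$$q^\sharp(x)\,I\{0\le y\le r(x)\}\qquad\text{and}\qquad q^\sharp(x)\,I\{1-r(x)\le y\le1\},\qquad x\in\mathcal X,$$
are equivalent lifts. Their values of $F_a(1/2)$ differ by $\int_{\mathcal X}q^\sharp\min(r,1-r)=\Delta$. ∎

### B.5 Proof of Theorem 4

(i) Almost surely all treated covariates lie in $\mathcal O$, so $T_n$ is constant on $\mathcal I(f)$. It suffices to bound $T_n(f)$.

Consider $M\ge2k$ points of $\mathbb R^{d+1}$. As $\beta$ varies, the values $y-\beta^\top x$ have at most $M^C$ weak orderings, with $C$ depending on $d$. For each ordering, the sets $J$ select at most $(eM/2k)^{2k}$ subsets. Simplices select at most $M^C$ subsets. Hence $\mathcal S_k$ has Vapnik–Chervonenkis dimension at most $Ck$.

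Given all $(X_i,A_i)$, the treated outcomes are independent with densities $\eta(\cdot|X_i)$. Symmetrization and the entropy integral (van der Vaart and Wellner, 1996) bound the expectation of the $k$th inner supremum in (S1) by $C$. By the bounded differences inequality, it exceeds $C+s$ with probability at most $e^{-2ks^2}$. The first statistic in (S1) obeys the same bound with $k=1$. A union bound over $k$ proves (i).

(ii) Work on the almost sure event on which the empirical laws of $X$, and of $(X,Y)$ among the treated, converge weakly and also uniformly over simplices and over $\mathcal S_1$, respectively. Take any $\tilde f_n\in\mathcal C_n(t)$ along a subsequence. We show that a further subsequence converges to a member of $\mathcal I(f)$.

The first statistic gives $\tilde q_n\to q$ weakly, since boxes can be triangulated. Standardize $\tilde f_n$ with coefficients $(b_n,\beta_n,s_n)$. By (F2) and (F3), the standardized densities converge along a subsequence to a lift $g$ of $q$. By Lemma 2, their conditional laws converge uniformly on compact subsets of $\mathcal X$, and the limit is continuous in $x$.

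Apply the second statistic to the sets $\{x\in R,\ y-\beta_n^\top x\le b_n+s_nw\}$. It follows that, under the true law given $A=a$,
$$\big(X,\ (Y-b_n-\beta_n^\top X)/s_n\big)\to_d(X,W), \tag{6}$$
where $W$ given $X$ has the conditional law determined by $g$.

Write the last coordinate on the left as $\vartheta_n^\top(1,X,Y)$. The $\vartheta_n$ are bounded. Otherwise, a limit of $\vartheta_n/|\vartheta_n|$ would be orthogonal to $(1,X,Y)$ almost surely, although $(X,Y)$ has a density. Any limit of $\vartheta_n$ has a nonzero $Y$-coefficient, since $(X,W)$ has a density.

So along a subsequence $(b_n,\beta_n,s_n)\to(b,\beta,s)$ with $0<s<\infty$. Then $\tilde f_n$ converges weakly, and hence in $L_1$, to the image of $g$ under $(x,w)\mapsto(x,b+\beta^\top x+sw)$. By (6) and Lemma 2, this lift has the true conditional law on $\mathcal O$. ∎

### B.6 Proof of Theorem 5

Put $\epsilon=n^{-1/2}+\delta$. We may assume that $\epsilon$ is smaller than any fixed constant, since (3) is otherwise trivial.

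*Step 1: an extrapolation bound.* Take small simplices around the vertices of a regular simplex, and one around its centre. Let $R_1,\dots,R_{d+1}$ and $R_0$, respectively, be a scaled copy of this configuration inside $\mathcal X$. There is $r>0$ such that, for any points $z_l\in R_l$ with $l\ge1$, their convex hull contains the closed $r$-neighbourhood of $R_0$.

Let $\psi$ be concave and $\xi\ge0$. Suppose that $\psi(z_l)\ge-\xi$ for some $z_l\in R_l$, $l\ge1$, and that $\psi(z_0)\le\xi$ for some $z_0\in R_0$. Then
$$\psi\ge-\xi\ \text{ on }R_0,\qquad\psi\le C\xi\ \text{ on }\mathcal X. \tag{7}$$
Indeed, $\psi\ge-\xi$ on the convex hull. With $\lambda=r/\operatorname{diam}\mathcal X$, the hull contains $z_0-\lambda(x-z_0)$ for each $x\in\mathcal X$. Concavity then gives $\psi(x)\le\xi+2\xi/\lambda$.

We use two copies, both centred at a Lebesgue density point of $\{\pi_a>0\}$ in $\mathcal X$. The inner copy lies in the interior of the central simplex of the outer one. We take it small enough that each of its simplices has $\int_{R_l}\pi_aq_0>0$.

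By Theorem 4(i), for large $n$ there is an event of probability at least $1-\gamma$ on which $T_n(f)\le C$ and each inner simplex contains at least $cn$ treated units. We work on this event and fix $\tilde f\in\mathcal C_n(t)$. Let $\operatorname{av}_l$ denote the average over treated units in the $l$th inner simplex.

*Step 2: the covariate density.* We have $|\int_R(\tilde q-q)|\le Cn^{-1/2}$ for all simplices $R$. Each outer simplex therefore contains a point where $\log(\tilde q/q_0)\ge-C\epsilon$, and one where it is at most $C\epsilon$. By (7),
$$|\log(\tilde q/q_0)|\le C\epsilon\ \text{ on the inner simplices},\qquad\tilde q\le(1+C\epsilon)q_0\ \text{ on }\mathcal X. \tag{8}$$
Triangulating $\mathcal X$ also gives $\int_{\mathcal X^c}\tilde q\le Cn^{-1/2}$.

*Step 3: the distribution function.* Take $\ell_u$ from Lemma 1(ii), and put $w(x)=\tilde\phi(\ell_u(x)|x)$. The second statistic with $k=1$ gives $|\operatorname{av}_lw-u|\le C_1\epsilon$ for every $l$.

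Let $C_0=2C_1+3$ and $C_0\epsilon\le u\le1-C_0\epsilon$. The function $\log\{\tilde qw/(q_0u)\}$ is concave by (F1). Each inner simplex contains a treated point where $w$ is at least its average, and one where it is at most its average. By (8), we can apply (7) with $\xi=C\epsilon/u\le C$. This gives $\tilde qw\le q_0(u+C\epsilon)$ on $\mathcal X$.

Given $x\in\mathcal X$ and $y\in\mathbb R$, take $u=\phi(y|x)+C_0\epsilon$. If $u\le1-C_0\epsilon$, then $y\le\ell_u(x)$ and the last bound applies. Otherwise we use (8). In both cases,
$$\tilde q(x)\,\tilde\phi(y|x)\le q(x)\{\phi(y|x)+C\epsilon\}. \tag{9}$$
The same argument gives (9) with $1-\tilde\phi$ and $1-\phi$ in place of $\tilde\phi$ and $\phi$. Integrating both over $\mathcal X$, and adding the mass of $\tilde q$ outside $\mathcal X$, proves (3).

*Step 4: a partition of the outcome space.* Now let $\delta=0$. The map $(x,y)\mapsto(x,y-\beta^\top x)$ preserves log-concavity, $L_1$ distances and the classes $\mathcal S_k$. By Lemma 1(iii), we may therefore assume that $f(x,y)=q(x)\rho(y)$. Write $\rho(J)=\int_J\rho$, and let $k=\lceil n^{1/5}\rceil$.

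For $1\le j\le2\log_2k$, consider the interval between the quantiles of $\rho$ of orders $2^{-j-1}$ and $2^{-j}$, and its counterpart in the upper tail. By (F4), $\rho$ varies by at most a factor of 2 on each. Also by (F4), $|(\log\rho)'|\le\rho/\bar u$ at the $u$-quantile. So on each interval, the length times the largest absolute slope of $\log\rho$ is at most 2.

Split each such interval into $k_j=\lceil k2^{-j/3}\rceil$ bins of equal length. For a bin $B$, let $\chi_B$ be the chord of $\log\rho$ over $B$, and let $\xi_B=\sup_B(\log\rho-\chi_B)$. This is at most the length of $B$ times the drop in slope across it. So the $\xi_B$ within one interval sum to at most $4/k_j$. There are at most $Ck$ bins, and
$$\sum_B\rho(B)\xi_B\le C\sum_j2^{-j}k_j^{-2}\le Ck^{-2},\qquad\min_B\rho(B)\ge ck^{-7/3}. \tag{10}$$
The two remaining tails have $\rho$-mass at most $k^{-2}$ each.

*Step 5: the density.* Split each bin into five intervals $J$ of equal length, and put
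$$e_J=\max_l\Big|\operatorname{av}_l\int_J\tilde\eta(y|\cdot)\,dy-\rho(J)\Big|.$$
Then $e_J\le Cn^{-1/2}$, which is at most $\rho(J)/2$ for large $n$ by (10). For each $l$, apply the second statistic to the union of the intervals with positive discrepancy, and to the union of the others. This gives $\sum_Je_J\le C\sqrt{k/n}$.

Fix a bin $B$. The function $\psi=\log\tilde f-\log q-\chi_B$ is concave on $\mathcal X\times B$. Put
$$\xi=\xi_B+Cn^{-1/2}+C\sum_{J\subset B}e_J/\rho(B)\le C.$$
By (8) and the definition of $e_J$, each inner set $R_l\times J$ contains a point where $\psi\ge-\xi$ and a point where $\psi\le\xi$.

Use points of the first kind in the lowest and highest fifths. By concavity, $\psi\ge-\xi$ on the product of the $r$-neighbourhood of $R_0$ with the middle three fifths. Now extrapolate as in Step 1 from a point of the second kind in $R_0$ times the central fifth, with $\min(\lambda,1/5)$ in place of $\lambda$. We obtain $\psi\le C\xi$, and so $\tilde f\le(1+C\xi)f$, on $\mathcal X\times B$.

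Sum over the bins. Use (9) for the two tails and Step 2 for $x\notin\mathcal X$. Then
$$\|\tilde f-f\|_1=2\int(\tilde f-f)_+\le C\big(k^{-2}+\sqrt{k/n}\big)\le Cn^{-2/5}.\qquad∎$$

### B.7 Proof of Theorem 6

*Lower bound.* Let $m$ be feasible in the definition of $\omega$. Take the lifts $f_{\pm m/2}$ and halve the outcome, so that its second moment is at most one. Their values of $\theta$ differ by $\frac12|\int m\,d\nu|$.

The Kullback–Leibler divergence between standard Laplace laws shifted by $s$ is $e^{-|s|}+|s|-1\le s^2/2$. The two laws of the sample thus have divergence at most $1/2$, and total variation distance at most $1/2$. The sum of the two risks is therefore at least $\frac14|\int m\,d\nu|$, which gives the lower bound.

*Upper bound.* Let $\mathcal H=\{m\in\mathcal M:|m|\le1\}$. The convex symmetric set
$$\Big\{\big(m(x_1),\dots,m(x_N),\textstyle\int m\,d\nu\big):m\in\mathcal H\Big\}$$
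is disjoint from $\{(v,s):|v|\le1,\ s>\omega\}$. By separation, there is $(w,\lambda)\ne0$ with $\lambda\ge0$ such that
$$\lambda\int m\,d\nu-\sum_iw_im(x_i)\le\lambda\omega-|w|,\qquad m\in\mathcal H.$$
Taking $m=0$ shows that $\lambda>0$, so we set $\lambda=1$. Then $|w|\le\omega$, and $|\int m\,d\nu-\sum_iw_im(x_i)|\le\omega$ on $\mathcal H$.

Let $\hat\theta=\sum_iw_iY_i$, and let $\mu_1=\int_{1/(4N)}^{1-1/(4N)}Q_u\,du$. By Lemma 3, the conditional variances are bounded, and
$$\frac{\mu_1}{C\log(eN)}\in\mathcal H,\qquad|\mu-\mu_1|\le CN^{-1/2}.$$
The standard deviation of $\hat\theta$ is at most $C\omega$. Its bias is at most $C\omega\log(eN)+C(1+\sqrt N\omega)N^{-1/2}$. Constant functions show that $\omega\ge N^{-1/2}$, and the upper bound follows.

*Both orders occur.* If $V$ is affine, then $\mu/C\in\mathcal H$, and the risk is at most $C\omega$.

For the other extreme, let $L$ be large, let $\mathcal X=(-1,1)$, and let
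$$f(x,y)\propto e^{-y}I(0\le y\le L-x_+).$$
Let $\nu$ be the law of $X$. Place $\lceil e^{2L}\rceil$ treated units at each of $-3/4$ and $-1/4$.

Here $V$ is constant on $(-1,0]$, and $0\le V-V(0)\le Ce^{-L}$. A feasible $m$ equals an affine function $\ell$ on $(-1,0]$, with $|\ell|\le Ce^{-L}$ on $\mathcal X$. The convex functions $V-V(0)\pm(m-\ell)$ vanish on $(-1,0]$, so they are nonnegative. Hence $\omega\le Ce^{-L}$.

The lift $q(x)\eta(y|0)$ gives the same law of the data as $f$. The standard exponential law truncated at $T$ has mean $1-T/(e^T-1)$, so the two values of $\theta$ differ by at least $cLe^{-L}$. After halving the outcome, both lifts have second moment at most one. The minimax risk is thus at least $c\,\omega\log(eN)$. ∎
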